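\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\begin{document}

\title{On the Convergence Bound for Gossip Learning with Inaccessible Nodes: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gossip learning (GL) trains a model without a server, over a network whose nodes may lose contact. Liu, Cui, Hu, Xu and Liu stated a bound on the mean-square error of GL in terms of the number of inaccessible nodes, the length of their outages, and the data heterogeneity. Their theorem has no meaningful proof at its stated generality. Its assumptions contradict each other when read literally, and it is false when gradients are required to be bounded only along the run. We prove their inequality, with every constant unchanged, from the triangle inequality and one completed square. The proof covers all rounds $t\ge1$ when the nodes share their initial model and the learning rate meets two explicit upper bounds. Exact examples show that none of these conditions can be removed, and that the two upper bounds can be enlarged by at most absolute factors. Since the resulting bound grows with time, we also give a short proof of a contracting bound that holds for every pattern of outages.
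\end{abstract}

\section{Introduction}
Federated learning depends on a server that all devices can reach. In a mobile wireless network, such as a fleet of unmanned aerial vehicles, reaching that server can be expensive. Gossip learning (GL) dispenses with it. Each node averages its model with those of its current neighbors and then takes a stochastic gradient step on its own data.

A node that has no neighbors continues to train alone, and its model drifts until it reconnects. Liu et al.\ \cite{liu} studied this effect by tracking the accessible and the inaccessible nodes separately. Their main result \cite[Theorem~1]{liu} is the error bound reproduced in \eqref{eq:claim} below. Its proof expands a squared distance and estimates five auxiliary terms, using smoothness, strong convexity, delayed iterates, and the mean outage length.

We set out to simplify that proof and found that the statement itself needs a correction. Its hypotheses ask for strongly convex losses whose gradients are bounded on all of $\mathbb{R}^d$. No such loss exists \cite{nguyen}, so the literal theorem holds vacuously, which we do not count as a proof. Under the usual remedy, where gradients are bounded along the run, the theorem is false. \emph{We therefore do not prove the unrestricted statement.} We establish three things in its place.
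\begin{itemize}
\item We prove the inequality of \cite{liu}, exactly as printed, under four explicit conditions (Theorem~\ref{thm:main}). The only fact about GL that we need is that the models move a bounded distance per round.
\item We show that the inequality can fail when any one of the four conditions is dropped (Section~\ref{sec:ex}). One example survives the correction of the normalization, the time index, and the sign of the heterogeneity term.
\item We derive, by a standard method, a bound that contracts for any initial models and any outages (Theorem~\ref{thm:contract}). It recovers the qualitative dependence on heterogeneity and on the size and length of outages that \cite{liu} aimed to describe.
\end{itemize}
Table~\ref{tab:notation} lists the main symbols.

\begin{table}[ht]
\caption{Notation.}
\label{tab:notation}
\centering
\begin{tabular}{c p{5.6cm}}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
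\hline
$\|\cdot\|$, $\rms{X}$ & Euclidean norm, and the norm $(\E\|X\|^2)^{1/2}$.\\
$\A(t)$ & Nodes that are accessible in round $t$.\\
$n_1(t)$, $n_2(t)$ & Numbers of accessible and inaccessible nodes.\\
$w_i^t$, $\bar w^t$ & Model of node $i$, and mean of all $n$ models.\\
$a^t$, $b^t$, $\wt^t$ & Mean over accessible nodes, mean over inaccessible nodes, and their sum.\\
$F_i$, $F$, $w^*$ & Local loss, global loss, and minimizer of $F$.\\
$\eta_t$, $1/\lambda$ & Learning rate, and mean outage length.\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
Randomized gossip averaging was analyzed by Boyd et al.\ \cite{boyd}, and Orm\'andi et al.\ \cite{ormandi} used gossip to train models. Ram, Nedi\'c and Veeravalli \cite{ram} studied a projected form of the iteration considered here over time-varying graphs. Koloskova et al.\ \cite{koloskova} gave rates for changing topologies under a mixing assumption, and Larsson and Michelusi \cite{larsson} gave an elementary treatment through contraction mappings. Both \cite{nguyen} and \cite{larsson} point out the conflict between strong convexity and globally bounded gradients. Unavailable devices were treated in the server-based setting by Gu et al.\ \cite{gu}, whose delay notation is used in \cite{liu}. Recent decentralized work addresses permanent departures \cite{kuruzov} and the weighting of stale models \cite{wang}. We know of no other proof, and no earlier correction, of the bound in \cite{liu}.

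Our tools are not new. Bounding drift by the accumulated step lengths is familiar from local stochastic gradient descent (SGD) \cite{stich}, and the heterogeneity measure $\Gamma$ comes from Li et al.\ \cite{li}. The proof of Theorem~\ref{thm:contract} follows the sum-of-squared-distances argument of \cite[Lemma~4.2]{ram}, with the usual strongly convex SGD step. The ratio of absent to present nodes also governs the bias discussed in \cite{kuruzov}. What we add is the observation that the drift bound alone yields the inequality of \cite{liu}, together with examples that mark its limits. No proof below relies on a cited result.

\section{Problem Setup and Assumptions}
\subsection{Gossip Learning}
There are $n$ nodes, and the goal is to minimize $F=\frac1n\sum_{i=1}^nF_i$ over $\mathbb{R}^d$. Round $t\ge0$ has three steps.
\begin{enumerate}
\item \textbf{Averaging.} Node $i$ forms $x_i^t=\sum_jg_{ij}^tw_j^t$.
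\item \textbf{Local training.} It samples a stochastic gradient $v_i^t$ of $F_i$ at $x_i^t$.
\item \textbf{Update.} It sets $w_i^{t+1}=x_i^t-\eta_tv_i^t$.
\end{enumerate}
The rates $\eta_t>0$ are deterministic, and the initial models have finite second moments. We ask two questions about this iteration. \textbf{(1) When does the bound of \cite{liu} hold? (2) What can be guaranteed under arbitrary outages?}

\subsection{Assumptions and notation}
\begin{definition}
A schedule is a sequence of symmetric, doubly stochastic matrices $[g_{ij}^t]$. Node $i$ is accessible in round $t$, written $i\in\A(t)$, if $g_{ii}^t\ne1$.
\end{definition}
We fix an arbitrary schedule. A random schedule that is independent of the initial models and the gradient sampling is handled by conditioning on it. In \cite{liu}, outage lengths are modeled as exponential with mean $1/\lambda$. Our results hold for every schedule and every $\lambda>0$, so they need no particular outage law.

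\begin{assumption}\label{as:smooth}
Every $F_i$ is $L$-smooth: for all $u,w$,
\[
F_i(u)\le F_i(w)+\langle\nabla F_i(w),u-w\rangle+\tfrac L2\|u-w\|^2 .
\]
\end{assumption}
\begin{assumption}\label{as:convex}
Every $F_i$ is $\mu$-strongly convex, with $\mu>0$: for all $u,w$,
\[
F_i(u)\ge F_i(w)+\langle\nabla F_i(w),u-w\rangle+\tfrac\mu2\|u-w\|^2 .
\]
\end{assumption}
\begin{assumption}\label{as:grad}
Given the past, $v_i^t$ has mean $\nabla F_i(x_i^t)$. Moreover, $\E\|v_i^t\|^2\le G^2$ for all $i$ and $t$.
\end{assumption}

In \cite{liu} the second-moment bound is stated with no restriction on the point $w$. For unbiased gradients this gives $\|\nabla F_i(w)\|\le G$ everywhere. Assumption~\ref{as:convex}, however, gives $\|\nabla F_i(w)\|\ge\mu\|w-\arg\min F_i\|$, which is unbounded. Assumption~\ref{as:grad} avoids the contradiction by constraining only the gradients that GL computes.

With $F^*=\min F$ and $F_i^*=\min F_i$, the heterogeneity is
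\[
\Gamma=F^*-\frac1n\sum_iF_i^*\ \ge0 .
\]
The formula in \cite{liu} has the opposite sign but is declared there to be nonnegative. Theorem~\ref{thm:main} uses only $\Gamma\ge0$, and our counterexamples have $\Gamma=0$ under either sign.

\section{Convergence Analysis}
We first bound how far the models can move from their starting point, and deduce the inequality of \cite{liu} from this. We then turn to convergence.

\subsection{Weight Divergence}
\begin{definition}[\cite{liu}]
The average with inaccessibility is $\wt^t=a^t+b^t$, where
\[
a^t=\frac1{n_1(t)}\sum_{i\in\A(t)}w_i^t,\qquad
b^t=\frac1{n_2(t)}\sum_{i\notin\A(t)}w_i^t .
\]
\end{definition}
Both groups are assumed nonempty wherever these quantities appear. The weights in $\wt^t$ add up to $2$. Weighting the groups by $n_1(t)/n$ and $n_2(t)/n$, as the proof in \cite{liu} does in its first line, gives the ordinary mean $\bar w^t$. We treat both versions.

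\begin{proposition}\label{prop:drift}
Let $\Delta=\max_{i,j}\rms{w_i^0-w_j^0}$ and $H_t=G\sum_{s<t}\eta_s$. Under Assumption~\ref{as:grad},
\[
\rms{\wt^t-\wt^0}\le2\Delta+2H_t,\qquad
\rms{\bar w^t-\bar w^0}\le H_t .
\]
\end{proposition}
See Appendix~\ref{app:drift} for the proof.

\subsection{Convergence under Node Inaccessibility}
Writing $\eta=\eta_t$, the inequality asserted in \cite[Theorem~1]{liu} is
\begin{equation}\label{eq:claim}
\begin{split}
\E\|\wt^{t+1}-w^*\|^2\le{}&\alpha(t)^t\,\E\|\wt^0-w^*\|^2\\
&+\sum_{k=0}^{t-1}\alpha(t)^k\beta(t),
\end{split}
\end{equation}
where $\alpha(t)=2(1-\mu\eta)$ and
\begin{align*}
\beta(t)=\frac1n\Big[&\eta Ln_1(t)\|b^t\|^2+4\eta\Gamma+2n_1(t)\eta^2G^2\\
&+2n_2(t)G^2\Big(2\eta^3\big(1+\tfrac1\lambda\big)+\tfrac{2\mu(1-\eta)}{\lambda}\Big)\Big].
\end{align*}
The right side contains the random vector $b^t$. The next theorem holds for every value of $b^t$, and hence also in expectation.

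\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:grad} hold, and put $\bar\eta=\max_{s\le t}\eta_s$.

\textup{(a)} Inequality \eqref{eq:claim} holds provided that
\begin{itemize}
\item[] \textup{(C1)} $t\ge1$;
\item[] \textup{(C2)} all nodes start from the same model;
\item[] \textup{(C3)} $\mu\bar\eta\le\frac15$;
\item[] \textup{(C4)} $\bar\eta\le\frac15\sqrt{\mu n_2(t)/(n\lambda)}$.
\end{itemize}

\textup{(b)} If $G>0$ and the rate is a constant $\eta<1/(2\mu)$, then \eqref{eq:claim} holds for all sufficiently large $t$, from any initial models.

Both parts remain true if the left side of \eqref{eq:claim} is taken at time $t$. They also remain true with $\bar w$ in place of $\wt$, and then \textup{(C2)} is not needed.
\end{theorem}
See Appendix~\ref{app:main} for the proof.

\begin{remark}
The proof is short because $\alpha(t)>1$ in this range. The root-mean-square error grows at most linearly in $t$, while the right side of \eqref{eq:claim} grows geometrically. Smoothness and convexity serve only to name $L$, $\mu$ and $w^*$. In particular, \eqref{eq:claim} does not imply convergence here.
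\end{remark}

\begin{remark}
The argument in \cite{liu} does not establish \eqref{eq:claim}. For instance, its estimate of the term $A_1$ uses $F_i(\wt^t)-F_i(w^*)\ge L\|\wt^t-w^*\|^2$. This fails already when every $F_i(w)$ equals $\frac L2\|w\|^2$.
\end{remark}

To obtain a contraction, we measure the error node by node:
\[
R_t=\frac1n\sum_i\E\|w_i^t-w^*\|^2\ \ge\ \E\|\bar w^t-w^*\|^2 .
\]
The errors of different nodes cannot cancel in $R_t$. We also define the heterogeneity left by the averaging step of round $t$:
\[
\Gamma_t=F^*-\inf_{u_1,\dots,u_n}\frac1n\sum_iF_i\Big(\sum_jg_{ij}^tu_j\Big).
\]
Taking all $u_j=w^*$ shows $\Gamma_t\ge0$, and $F_i\ge F_i^*$ shows $\Gamma_t\le\Gamma$.

\begin{theorem}\label{thm:contract}
Let Assumptions~\ref{as:convex} and~\ref{as:grad} hold, and let $\mu\eta_t\le1$. For any schedule and any initial models,
\begin{equation}\label{eq:contract}
R_{t+1}\le(1-\mu\eta_t)R_t+2\eta_t\Gamma_t+\eta_t^2G^2 .
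\end{equation}
If, in addition, $\A(t)$ is nonempty and $g_{ij}^t=1/n_1(t)$ for all $i,j\in\A(t)$, then
\begin{equation}\label{eq:gamma}
\Gamma_t\le\frac{n_2(t)}{n_1(t)}\cdot\frac{\zeta^2}{2\mu},\qquad
\zeta=\max_i\|\nabla F_i(w^*)\| .
\end{equation}
\end{theorem}
See Appendix~\ref{app:contract} for the proof. For a constant rate $\eta$, iterating \eqref{eq:contract} gives
\begin{equation}\label{eq:unrolled}
R_t\le(1-\mu\eta)^tR_0+\frac{\eta G^2}{\mu}
+2\eta\sum_{s<t}(1-\mu\eta)^{t-1-s}\,\Gamma_s .
\end{equation}
The last term is at most $2\Gamma/\mu$.

\begin{remark}\label{rem:tight}
Both \eqref{eq:contract} and \eqref{eq:gamma} can be equalities. Fix the accessible set, with $1\le n_2\le n_1$ and exact averaging. Let $F_i(w)=\frac\mu2(w-c_i)^2$, where $c_i=1$ on inaccessible nodes and $c_i=-n_2/n_1$ on the others. Start node $i$ at $c_i$ and use exact gradients. No model moves, so we may take $G=0$. Here $w^*=0$, $\zeta=\mu$, $R_t=n_2/n_1$, and $\Gamma_t=\mu n_2/(2n_1)$.
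\end{remark}

\begin{remark}
It is inferred in \cite{liu} that outages prevent convergence to $w^*$, because $\beta(t)$ does not vanish with the rate. An upper bound cannot show this, and it is not true in general. Suppose that $\Gamma_t\to0$, $\eta_t\to0$, and $\sum_t\eta_t=\infty$. For any $\varepsilon>0$ and all large $t$, \eqref{eq:contract} gives $R_{t+1}-\varepsilon\le(1-\mu\eta_t)(R_t-\varepsilon)$. The product of these factors tends to zero, so $R_t\to0$. When $\Gamma=0$, this applies to every schedule.
\end{remark}

\subsection{Practical Implications}
\subsubsection{Number of inaccessible nodes}
Suppose that accessible nodes average exactly and that $n_2(t)/n_1(t)\le\rho$ throughout. Then outages add at most $\rho\zeta^2/\mu^2$ to \eqref{eq:unrolled}. Remark~\ref{rem:tight} attains this value.

\subsubsection{Data heterogeneity}
The schedule enters \eqref{eq:unrolled} only through $\Gamma_s\le\Gamma$. Making the local losses more alike therefore limits the last term under all outage patterns at once.

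\subsubsection{Length of an outage}
A stretch of $\tau$ rounds with $\Gamma_s\le\gamma$ contributes at most $2\eta\tau\gamma$ to \eqref{eq:unrolled}. This is $2\eta\gamma/\lambda$ on average when $\E\tau=1/\lambda$. The contribution shrinks by the factor $1-\mu\eta$ in each later round.

\section{Numerical Examples}\label{sec:ex}
\subsection{Setup}
The examples below are computed exactly. Each has $d=1$, a constant rate $\eta$, and identical losses with minimum $0$, so that $\Gamma=0$. Each satisfies Assumptions~\ref{as:smooth}--\ref{as:grad} for all time, and violates just one of (C1)--(C4).

The parameter $\lambda>0$ is arbitrary and is fixed first. Examples~\ref{ex:one}, \ref{ex:three} and~\ref{ex:four} work for every schedule with the stated group sizes. They therefore apply to random outages too, with $1/\lambda$ matched to the mean outage length. Gradients are exact except in Example~\ref{ex:four}.

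\subsection{Results}
\begin{example}[without (C1)]\label{ex:one}
Let $F_i(w)=\frac12(w-2)^2$ and $w_i^0=1$, with any nonempty groups and small $\eta$. The models stay in $[1,2]$, so $G=1$. We have $\wt^0=2=w^*$ and $\wt^1=2+2\eta$. At $t=0$, \eqref{eq:claim} reads $4\eta^2\le0$.
\end{example}

\begin{example}[without (C2)]\label{ex:two}
Let $n=3$ and $F_i(w)=\frac\mu2w^2$, with $4\mu^3<3\lambda$. Start from the models $(1,1,-1)$. For small $\eta$ they stay in $[-1,1]$, so $L=G=\mu$. Take $\A(0)=\A(1)=\{1,2\}$ and $\A(2)=\{2,3\}$. Then $\wt^0=0=w^*$, and the value of $\wt$ at time $2$ is $(1-\mu\eta)^2$. At $t=1$, as $\eta\to0$, the left side of \eqref{eq:claim} tends to $1$ and the right side tends to $4\mu^3/(3\lambda)<1$.
\end{example}

\begin{example}[without (C3)]\label{ex:three}
Let $n_1(t)=n_2(t)=2$, $F_i(w)=\frac\mu2(w-1)^2$, $L=\mu$, and $\eta=3/(4\mu)$. Choose $\mu$ so large that (C4) holds. Start every node at $w^*=1$. No model moves, so any $G>0$ is admissible, and $\wt^t=2$ for all $t$. The left side of \eqref{eq:claim} is $1$. We have $\alpha=\frac12$, and $\beta=\frac38+O(G^2)<\frac12$ for small $G$. The right side is then $2^{-t}+2\beta(1-2^{-t})<1$. Thus \eqref{eq:claim} fails at \emph{every} $t\ge1$.
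\end{example}

These three examples exploit the time index or the total weight $2$ in $\wt$, and either might be a misprint. The last example depends on neither.

\begin{example}[without (C4)]\label{ex:four}
Let $n\ge400$ and $n_1(t)=2$. For small $\eta$, set $L=1/\eta$ and $\mu=\lambda\eta^2/n$, so that $\mu\le L$ and (C3) holds. Take
\[
F_i(w)=\begin{cases}Lw^2/2,&w\ge0,\\ \mu w^2/2,&w<0,\end{cases}
\qquad v_i^t=F_i'(x_i^t)-\xi_i^t,
\]
where the $\xi_i^t$ are independent uniform signs. Start every node at $w^*=0$. The update becomes
\[
w_i^{t+1}=(1-\mu\eta)\min\{x_i^t,0\}+\eta\xi_i^t .
\]
All models stay in $[-1/\mu,\eta]$, where $|F_i'|\le1$. Hence $G^2=2$ is admissible.

At time $1$ the models are $\eta\xi_i^0$. At time $2$ every model has nonpositive mean, and the $n-2$ nodes outside $\A(1)$ have mean $-(1-\mu\eta)\eta/2$. Both $\wt$ and $\bar w$ give each node weight at least $1/n$. For small $\eta$, their mean-square errors at time $2$ are therefore at least
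\[
\tfrac14(1-\mu\eta)^2(1-2/n)^2\eta^2\ \ge\ 0.24\,\eta^2 .
\]
For $s\le2$ we have $|w_i^s|\le2\eta$, and so, for small $\eta$,
\[
\beta(s)\le\Big(\frac{24}{n}+8\eta\big(1+\tfrac1\lambda\big)\Big)\eta^2\le0.07\,\eta^2 .
\]
The initial error is zero. At $t=1$ the right side of \eqref{eq:claim} is $\beta(1)$, so the inequality fails for both averages. Matching the time indices on the two sides raises the right side to at most $3\max_{s\le2}\beta(s)\le0.21\,\eta^2$, which is still too small. Taking $n$ large and then $\eta$ small makes the ratio of the two sides arbitrarily large. Hence multiplying $\beta$ by an absolute constant does not repair the bound.
\end{example}

Example~\ref{ex:three} shows that the constant $\frac15$ in (C3) cannot be raised to $\frac34$. For $n=400$, Example~\ref{ex:four} has $\eta=20\sqrt{\mu/\lambda}$ and $n_2/n=0.995$. So the constant $\frac15$ in (C4) cannot be raised to $21$.

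\section{Conclusion}
The error bound of Liu et al.\ is vacuous under a global gradient bound and false in general under a bound along the run. Under (C1)--(C4) it holds with its original constants, as a direct consequence of bounded drift, and none of these conditions can be omitted. For questions of convergence, the node-by-node error is the more useful quantity. It contracts under every schedule, up to terms that account for the gradient size and for the heterogeneity that averaging leaves behind.

\newpage
\onecolumn
\appendix

\subsection{Proof of Proposition~\ref{prop:drift}}\label{app:drift}
\begin{proof}
For any random vector $u$, we have $w_i^{s+1}-u=\sum_jg_{ij}^s(w_j^s-u)-\eta_sv_i^s$. By the triangle inequality, $\max_i\rms{w_i^s-u}$ grows by at most $\eta_sG$ in round $s$. For $u=a^0$ and for $u=b^0$, its initial value is at most $\Delta$. Averaging over the two groups at time $t$ shows that $\rms{a^t-a^0}$ and $\rms{b^t-b^0}$ are each at most $\Delta+H_t$. Adding them gives the first bound. The second follows from $\bar w^{s+1}=\bar w^s-\frac{\eta_s}n\sum_iv_i^s$.
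\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Write $\eta$, $\alpha$, $\beta$ for their values at time $t$, and let $e_s=\rms{\wt^s-w^*}$. From $\eta\le\eta^2+\frac14\le\eta^4+\frac12$ and $\mu\eta\le1$ we get $\mu\eta\le\eta^3+\mu/2$. The terms of $\beta$ that do not contain $\lambda$ are nonnegative, and discarding them leaves
\begin{equation}\label{eq:beta}
\beta\ \ge\ \frac{4n_2(t)G^2}{n\lambda}\big(\eta^3+\mu-\mu\eta\big)\ \ge\ \frac{2\mu n_2(t)G^2}{n\lambda}.
\end{equation}

(a) Put $\delta=4\bar\eta G$. By Proposition~\ref{prop:drift}, (C2) and (C1),
\[
e_{t+1}\le e_0+2(t+1)\bar\eta G\le e_0+t\delta .
\]
Condition (C3) gives $\alpha\ge\frac32$. Condition (C4) and \eqref{eq:beta} give $\beta\ge50\bar\eta^2G^2\ge3\delta^2$. Hence, for every real $y$,
\[
(y+\delta)^2=\tfrac32y^2+3\delta^2-\tfrac12(y-2\delta)^2\le\alpha y^2+\beta .
\]
Applying this with $y=e_0+k\delta$ for $k=0,\dots,t-1$ yields $(e_0+t\delta)^2\le\alpha^te_0^2+\sum_{k=0}^{t-1}\alpha^k\beta$, which proves \eqref{eq:claim}.

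(b) Proposition~\ref{prop:drift} gives $e_{t+1}^2=O(t^2)$. By \eqref{eq:beta}, the right side of \eqref{eq:claim} is at least $2\mu G^2\alpha^{t-1}/(n\lambda)$, where $\alpha>1$ is constant. This exceeds $e_{t+1}^2$ for large $t$.

Finally, the upper bounds used for $e_{t+1}$ also hold for $e_t$. By Proposition~\ref{prop:drift} they hold for $\bar w$ as well, whatever the value of $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contract}}\label{app:contract}
\begin{proof}
Expand the square, and apply Assumption~\ref{as:grad} and then Assumption~\ref{as:convex}:
\begin{align*}
\E\|w_i^{t+1}-w^*\|^2
&\le\E\|x_i^t-w^*\|^2-2\eta_t\,\E\langle\nabla F_i(x_i^t),x_i^t-w^*\rangle+\eta_t^2G^2\\
&\le(1-\mu\eta_t)\,\E\|x_i^t-w^*\|^2+2\eta_t\,\E\big[F_i(w^*)-F_i(x_i^t)\big]+\eta_t^2G^2 .
\end{align*}
Now average over $i$. Convexity of the squared norm and double stochasticity give $\sum_i\|x_i^t-w^*\|^2\le\sum_j\|w_j^t-w^*\|^2$. The definition of $\Gamma_t$ gives $\frac1n\sum_i[F_i(w^*)-F_i(x_i^t)]\le\Gamma_t$. This proves \eqref{eq:contract}.

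For \eqref{eq:gamma}, omit the argument $t$ from $\A$, $n_1$ and $n_2$, and let $F_{\A}=\sum_{i\in\A}F_i$. Exact averaging gives the accessible nodes one common model and leaves the other models free. Therefore
\[
n\Gamma_t=\big[F_{\A}(w^*)-\min F_{\A}\big]+\sum_{i\notin\A}\big[F_i(w^*)-F_i^*\big].
\]
An $m$-strongly convex function $f$ satisfies $f(w)-\min f\le\|\nabla f(w)\|^2/(2m)$, as one sees by minimizing its quadratic lower bound at $w$. The function $F_{\A}$ is $n_1\mu$-strongly convex. Since $\nabla F(w^*)=0$, its gradient at $w^*$ equals $-\sum_{i\notin\A}\nabla F_i(w^*)$, which has norm at most $n_2\zeta$. Hence
\[
n\Gamma_t\le\frac{n_2^2\zeta^2}{2n_1\mu}+\frac{n_2\zeta^2}{2\mu}=n\cdot\frac{n_2}{n_1}\cdot\frac{\zeta^2}{2\mu}.\qedhere
\]
\end{proof}
\end{document}
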